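# What short fragments reveal about the covariance of finitely smooth functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When curves are observed only on intervals of length at most $\delta$, their covariance function can be estimated directly only on a diagonal band. We study what the band implies about the rest of the covariance when the process has exactly $k$ mean square derivatives. Under a regularity condition satisfied by Matérn and many nonstationary processes, we find the limit, as $\delta\to0$, of the set of covariances compatible with the band. It is described by the variance functions of the process and its first $k$ derivatives, and by nothing else. For $k\ge1$ this gives bounds on every correlation that hold for all $\delta$ and are sharp in the limit. On intervals satisfying a Chebyshev condition, the bounds are two explicit correlation functions of ranks $k$ and $k+1$, by an extension of Schur's comparison theorem to higher curvatures. For processes of Matérn type with non-integer smoothness and $k\ge2$, we find the exact orders by which a positive $\delta$ tightens these two bounds. Under a fourth moment condition, the bounds can be estimated from $n$ noise-free fragments at rate $(n\delta)^{-1/2}$. For Gaussian data they give the exact limit of the minimax risk as $\delta\to0$ and $n\delta\to\infty$.

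**Keywords:** Frenet curvatures, functional snippets, partial identification, positive definite completion, Schur's comparison theorem.

## 1 Introduction

We study inference about the covariance function $K$ of a process $X$ on $\mathcal I=[0,1]$ when each sample curve is seen only on an interval of length at most $\delta$. Such data give direct access to $K$ only on the band $\mathcal S_\delta=\{(s,t):|s-t|\le\delta\}$.

Delaigle, Hall, Huang and Kneip (2021) showed that the band determines $K$ if the curves can be linearly predicted from short pieces with arbitrarily small error, as happens for suitable analytic processes. Descary and Panaretos (2019) assumed analyticity and finite rank, and showed by example that infinite differentiability is not enough. Lin, Wang and Zhong (2021) worked within families assumed to be identifiable, and Delaigle and Hall (2016) imposed a Markov property.

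Our setting is the more usual one of a process with finitely many derivatives. Here the band is typically compatible with many covariances, and the question is which ones. Waghmare and Panaretos (2022) parametrised the completions from a finite union of squares by contraction operators and characterised uniqueness. Waghmare and Panaretos (2023) treated bands, and expressed the extreme values of a completion through an infinite-dimensional dual problem. For matrices, G'Sell, Shen-Orr and Tibshirani (2013) computed such extremes by semidefinite programming. These descriptions are implicit. They do not say which features of a process the fragments determine, or how much longer fragments help.

We answer these questions for processes with exactly $k$ derivatives that satisfy the regularity conditions of section 3.1.

* As $\delta\to0$, the band fixes the variance functions of $X,\dots,X^{(k-1)}$ and bounds that of $X^{(k)}$ from above. Every covariance obeying these constraints is a uniform limit of covariances that equal $K$ on some band (Theorem 1).
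* For $k\ge1$, the resulting range of each correlation is obtained from a linear differential equation in dimension $k+1$ (Theorem 2). Under a checkable condition on $[s,t]$, its endpoints are two explicit finite rank correlation functions (Theorem 3).
* For covariances comparable to a Matérn covariance of smoothness $k+\alpha$, with $k\ge2$ and $0<\alpha<1$, a band of width $\delta$ moves these two endpoints inwards by amounts of exact orders $\delta^{2\alpha}$ and $\delta^{2-2\alpha}$ (Theorem 4).
* Estimating the bounds gives confidence bands that need no identifiability assumption. For Gaussian data and shrinking fragments, it also gives the limiting minimax risk (Theorem 5).

Two of these results have classical relatives. For $k=1$, Theorem 1 resembles the theorem of Nash (1954) that short embeddings are limits of isometric ones. Here, however, the whole covariance on a band must be preserved, and not only the speed. The first two nontrivial cases of Theorem 3 are the triangle inequality on a sphere and the spherical form of the comparison theorem of Schur (1921). See Ni (2023) for a proof of the latter by monotonicity, and Ghomi and Stavroulakis (2026) for a quantitative version. For stationary processes, bounds in terms of spectral moments belong to the Chebyshev–Markov theory; see Karlin and Studden (1966), Platz and Gordon (1973) and Andrews (2007). We are not aware of an earlier nonstationary comparison theorem involving the higher curvatures.

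We define the bounds in section 2, state the identification results in section 3 and study estimation in section 4. Section 5 gives an example. All proofs are in the appendix.

## 2 Model and methodology

### 2.1 Model and data

Let $X_1,\dots,X_n$ be independent copies of a centred process $X$ with continuous covariance $K$. We observe $X_i$, possibly at discrete points and with noise, on an interval $\mathcal I_i$ of length at most $\delta$. The intervals, observation times and errors are independent of the curves.

Write $\langle V,W\rangle=\operatorname{Cov}(V,W)$ and $\|V\|^2=\operatorname{Var}V$. For an interval $W$, let $\mathcal H(W)$ be the closed linear span of $\{X(t):t\in W\cap\mathcal I\}$, and put $\mathcal H=\mathcal H(\mathcal I)$. Derivatives of processes are taken in mean square. For a fixed integer $k\ge0$, the *jet* of a function or process $g$ is $Jg=(g,g',\dots,g^{(k)})^\top$. We assume throughout:

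**(A1)** $X$ is $k$ times continuously differentiable, and the covariance matrix $G(t)$ of $JX(t)$ is nonsingular for every $t\in\mathcal I$.

Any band determines $G$. Put $\sigma^2(t)=K(t,t)$. For a covariance $L$ with the same diagonal as $K$, let $\rho_L(s,t)=L(s,t)/\{\sigma(s)\sigma(t)\}$, and write $\rho=\rho_K$.

### 2.2 Method for bounding the covariance

Suppose that $k\ge1$. Let $d_j(t)$ be the residual standard deviation in the linear regression of $X^{(j)}(t)$ on $X(t),\dots,X^{(j-1)}(t)$, with $d_0=\sigma$. Define

$$\kappa_j(t)=d_j(t)/d_{j-1}(t),\qquad j=1,\dots,k. \tag{2.1}$$

These are the Frenet curvatures, per unit of time, of the curve $X(t)/\sigma(t)$ on the unit sphere of $\mathcal H$.

For $1\le r\le k+1$, let $A_r(t)$ be the antisymmetric tridiagonal $r\times r$ matrix, indexed from $0$, whose $(j-1,j)$ entry is $\kappa_j(t)$. Let the orthogonal matrix $U_r(t,s)$ solve

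$$\partial_tU_r(t,s)=A_r(t)U_r(t,s),\qquad U_r(s,s)=\mathrm{Id},$$

and put

$$\rho_r(s,t)=U_r(t,s)_{00}. \tag{2.2}$$

Since $U_r(t,s)=U_r(t,0)U_r(s,0)^\top$, this is a correlation function of rank $r$. For example, $\rho_1=1$ and $\rho_2(s,t)=\cos\int_s^t\kappa_1$.

For a measurable $c:\mathcal I\to[-1,1]$, define $\rho^c$ in the same way as $\rho_{k+1}$, but with $\kappa_k$ replaced by $c\kappa_k$. The choices $c\equiv0$ and $c\equiv1$ give $\rho_k$ and $\rho_{k+1}$. Our bounds on $\rho(s,t)$ are the endpoints of

$$\mathcal R_k(s,t)=\{\rho^c(s,t):|c|\le1\}. \tag{2.3}$$

We estimate them by inserting an estimator of $G$ in (2.1).

## 3 Identifiability

### 3.1 Basic setup

Let $\mathcal C_\delta$ be the set of continuous covariance functions that equal $K$ on $\mathcal S_\delta$. It is convex and grows as $\delta$ decreases. Let $\mathcal C_0$ be the closure of $\bigcup_{\delta>0}\mathcal C_\delta$ in the uniform norm.

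For Gaussian curves, all members of $\mathcal C_\delta$ give the same distribution of the data. For other curves, $\mathcal C_\delta$ describes the information in second moments, and higher moments may contain more.

Our bounds are valid under (A1) alone. For sharpness we use two further conditions.

**(A2)** For each $t\in\mathcal I$, the space $\bigcap_{\delta>0}\mathcal H([t-\delta,t+\delta])$ is spanned by $X(t),\dots,X^{(k)}(t)$.

**(A3)** The functions $t\mapsto\langle Z,X(t)\rangle$, $Z\in\mathcal H$, are dense in $C^k(\mathcal I)$.

Condition (A2) says that only the jet can be linearly predicted without error from arbitrarily short pieces around $t$. For stationary processes this property was studied by Levinson and McKean (1964). Condition (A3) excludes exact linear relations among values of $X$ and its derivatives.

Write $K\asymp K'$ if $CK-K'$ and $CK'-K$ are positive semidefinite on $\mathcal I$ for some $C$.

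**Proposition 1.** *Let $K_w(s,t)=\int e^{i\xi(s-t)}w(\xi)\,d\xi$, where $w$ is even and integrable and, for some $c_0,N>0$,*

$$w(\xi)\ge c_0(1+\xi^2)^{-N},\qquad \int\xi^{2k}w<\infty,\qquad\int\xi^{2k+2}w=\infty .$$

*If $K\asymp K_w$, then (A1)–(A3) hold.*

An important special case is:

**(M)** $K\asymp K_w$, where $w(\xi)=(1+\xi^2)^{-\nu-1/2}$, $\nu=k+\alpha$ and $0<\alpha<1$.

Equivalently, the reproducing kernel Hilbert space of $K$ is the Sobolev space of order $\nu+1/2$. Stationarity is not required. For instance, (M) holds for $k$-fold integrated Brownian motion with independent nondegenerate initial values. It is preserved on multiplying $X$ by a smooth positive function, or adding an independent finite rank process with smooth eigenfunctions.

### 3.2 Main identification results

Let $\mathcal A_0$ be the set of continuous covariances with diagonal $\sigma^2$. For $k\ge1$, let $\mathcal A_k$ be the set of covariances of processes $Y$ such that $Y^{(k-1)}$ exists and is Lipschitz in mean square, and

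$$\operatorname{Var}Y^{(j)}(t)=\operatorname{Var}X^{(j)}(t)\quad(j<k),\qquad \operatorname{Var}Y^{(k)}(t)\le\operatorname{Var}X^{(k)}(t)\quad\text{a.e.} \tag{3.1}$$

**Theorem 1.** *Under (A1), $\mathcal C_0\subset\mathcal A_k$. Under (A1)–(A3),*

$$\mathcal C_0=\mathcal A_k .$$

Thus, in the limit, fragments of an Ornstein–Uhlenbeck process are compatible with every continuous correlation function.

There is also a consequence for principal components. The set $\mathcal A_k$ contains a covariance of rank $\max(k,1)$, namely $\sigma(s)\sigma(t)\rho_{\max(k,1)}(s,t)$. So under (A1)–(A3), sufficiently short Gaussian fragments cannot refute the claim that this many components explain 99% of the variance, whatever the true proportion is.

In the rest of the paper, $k\ge1$.

#### 3.2.1 Bounds at arbitrary lags

**Theorem 2.** *Assume (A1), and let $s<t$.*

*a) The set $\mathcal R_k(s,t)$ is a compact interval and equals $\{\rho_L(s,t):L\in\mathcal A_k\}$. In particular, it contains $\rho(s,t)$. If (A2) and (A3) hold, each compact subset of its interior is contained in $\{\rho_L(s,t):L\in\mathcal C_\delta\}$ for all small $\delta$.*

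*b) Every $x\in\mathcal R_k(s,t)$ satisfies*

$$|x-\rho_k(s,t)|\le\frac{(t-s)^{2k}}{(2k)!}\prod_{j=1}^k\sup_{[s,t]}\kappa_j^2 . \tag{3.2}$$

For $k=1$ the interval is $[\cos\{\min(\pi,\int_s^t\kappa_1)\},\,1]$. Short fragments of a once differentiable process can therefore show that a correlation is large, but not that it is small.

Part b) also applies to very smooth processes. If (A1) holds for every $k$ and the right side of (3.2) tends to zero, then any band determines $\rho(s,t)$, as the limit of $\rho_k(s,t)$.

#### 3.2.2 Explicit bounds

Consider a solution $z=(z_0,\dots,z_{r-1})^\top$ of $z'=A_rz$. We say that $z_0$ has a zero of multiplicity at least $j$ at $u$ if $z_0(u)=\dots=z_{j-1}(u)=0$.

**Definition 3.1.** The interval $[s,t]$ is *$r$-convex* if, for every nonzero solution, $z_0$ has fewer than $r$ zeros in $[s,t]$, counted with multiplicity.

In other words, the functions that span the range of $\rho_r$ form an extended Chebyshev system on $[s,t]$. This property depends only on $\kappa_1,\dots,\kappa_{r-1}$.

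**Theorem 3.** *Assume (A1), and let $s<t$ and $1\le r\le k+1$.*

*a) If $[s,t]$ is $r$-convex, then*

$$(-1)^r\{\rho_L(s,t)-\rho_r(s,t)\}\ge0\qquad\text{for all }L\in\mathcal A_k .$$

*b) If $[s,t]$ is both $k$-convex and $(k+1)$-convex, the endpoints of $\mathcal R_k(s,t)$ are $\rho_k(s,t)$ and $\rho_{k+1}(s,t)$.*

*c) If $\int_s^t\|A_r(u)\|_{\rm op}\,du<\pi$, then $[s,t]$ is $j$-convex for all $j\le r$.*

So, where the convexity conditions hold, the odd orders bound the correlation from above and the even orders bound it from below. Geometrically, among spherical curves with given $\kappa_1,\dots,\kappa_{r-1}$, a convex curve in $\mathbb R^r$ has the shortest chord when $r$ is odd and the longest when $r$ is even.

#### 3.2.3 The gain from longer fragments

The preceding bounds use only the derivatives of $K$ on the diagonal. The next result measures what the rest of the band adds. Put

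$$\Delta_{k+1}(\delta)=\delta^{2\alpha},\qquad\Delta_k(\delta)=\delta^{2-2\alpha}.$$

**Theorem 4.** *Assume (M), and let $r\in\{k,k+1\}$.*

*a) There is a constant $C$ such that, for every $\delta\in(0,1]$, some $L\in\mathcal C_\delta$ satisfies $\sup_{s,t}|\rho_L(s,t)-\rho_r(s,t)|\le C\Delta_r(\delta)$.*

*b) Suppose that $r\ge2$, $s<t$ and $[s,t]$ is $r$-convex. There is $c_0>0$, depending on $K$, $s$ and $t$, such that for all small $\delta$,*

$$\inf_{L\in\mathcal C_\delta}|\rho_L(s,t)-\rho_r(s,t)|\ge c_0\Delta_r(\delta).$$

Hence, for $k\ge2$ and under the conditions of Theorem 3b, the interval of values of $\rho(s,t)$ compatible with the band is shorter than $\mathcal R_k(s,t)$ by an amount of exact order $\delta^{2\min(\alpha,1-\alpha)}$.

## 4 Theoretical properties of the estimator

Suppose that a symmetric estimator $\hat G$ satisfies

$$\int_{\mathcal I}E\|\hat G(t)-G(t)\|_{\rm op}^2\,dt\le C_0\epsilon_n^2,\qquad\epsilon_n\to0. \tag{4.1}$$

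We verify the following two cases in section A.6.

(i) The fragments are observed without noise, $\inf_tP(t\in\mathcal I_i)\ge c_0\delta$ and $\sup_tE|JX(t)|^4<\infty$. Then we can take $\epsilon_n=(n\delta)^{-1/2}$.

(ii) Each curve is observed at two times, with independent centred errors. The two times have a known joint density that is supported on $\mathcal S_\delta$ and is at least $c_0/\delta$ on $\mathcal S_{\delta/2}$. Condition (M) holds, and the errors and $X(t)$ have bounded fourth moments. Then we can take $\epsilon_n=\delta^\alpha+(n\delta^{4k+1})^{-1/2}$.

Where $\hat G(t)$ is positive definite, compute $\hat\kappa_j(t)$ from (2.1) and truncate it at $1/\epsilon_n$. Elsewhere put $\hat\kappa_j(t)=0$. Define $\hat\rho^c$ from the $\hat\kappa_j$. Choose $\eta_n\to0$ with $\epsilon_n/\eta_n\to0$, and let

$$\hat{\mathcal R}(s,t)=\Big[\inf_c\hat\rho^c(s,t)-\eta_n,\ \sup_c\hat\rho^c(s,t)+\eta_n\Big].$$

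Let $\mathcal G$ be the class of centred Gaussian processes that satisfy (A1) with the same function $G$ as $X$. We write $|\mathcal R|$ for the length of an interval $\mathcal R$.

**Theorem 5.** *a) Under (A1) and (4.1),*

$$E\sup_{s,t,c}|\hat\rho^c(s,t)-\rho^c(s,t)|\le C\epsilon_n,$$

*where $C$ depends only on $k$, $C_0$ and upper and lower bounds on the eigenvalues of $G$. Consequently, $\rho(s,t)\in\hat{\mathcal R}(s,t)$ for all $s,t$ with probability at least $1-C\epsilon_n/\eta_n$, and $E|\hat{\mathcal R}(s,t)|\to|\mathcal R_k(s,t)|$.*

*b) Let $X$ be Gaussian and satisfy (A1)–(A3), let $\delta=\delta_n\to0$, and fix $s<t$. Any confidence interval for the correlation at $(s,t)$ with asymptotic coverage at least $1-\beta$, uniformly over $\mathcal G$, has expected length under $X$ at least $(1-\beta)|\mathcal R_k(s,t)|-o(1)$.*

*c) If, in addition to the conditions of b), the data are as in (i) and $n\delta_n\to\infty$, then*

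$$\inf_T\sup_{\mathcal G}E|T-\rho_L(s,t)|\to\tfrac12|\mathcal R_k(s,t)| .$$

*Here $T$ ranges over all estimators and $L$ is the covariance of the member of $\mathcal G$. The midpoint of $\hat{\mathcal R}(s,t)$ attains the limit.*

Part a) allows $\delta$ to be fixed in case (i). It also remains valid if $X$ has more than $k$ derivatives, although the band may then be conservative.

## 5 Numerical illustration

Take the Matérn correlation with $\nu=5/2$, that is, $\rho=(1+x+x^2/3)e^{-x}$ with $x=|t-s|/\ell$. Then $k=2$, $\kappa_1^2=1/(3\ell^2)$ and $\kappa_2^2=8/(3\ell^2)$, so that

$$\rho_2=\cos(x/\sqrt3),\qquad\rho_3=\{8+\cos(\sqrt3\,x)\}/9 .$$

Both convexity conditions hold for $x<2\pi/\sqrt3$. Evaluating the formulas gives:

| $x$ | lower bound $\rho_2$ | true $\rho$ | upper bound $\rho_3$ |
|---|---|---|---|
| 0.5 | 0.959 | 0.960 | 0.961 |
| 1.0 | 0.838 | 0.858 | 0.871 |
| 1.5 | 0.648 | 0.725 | 0.794 |
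| 2.0 | 0.404 | 0.586 | 0.784 |

These bounds apply to every covariance, stationary or not, that agrees with $\rho$ on a band, however narrow. By Theorem 4, a band of width $\delta$ improves each of them by an amount of exact order $\delta$.

## Appendix: Proofs

Below, $C$ and $c_0$ are positive constants that may change from line to line, and $\iota_j$ is the $j$th coordinate vector. The symbol $\preceq$ denotes the positive semidefinite order.

### A.1 Proof of Proposition 1

If $K\asymp K_w$, the map sending $X_w(t)$ to $X(t)$, where $X_w$ has covariance $K_w$, extends to a bounded linear bijection between the closed spans. Such a map preserves (A1)–(A3). We may therefore take $K=K_w$ and represent $X(t)$ by $e^{it\xi}$ in the real Hilbert space of $g\in L^2(w)$ with $g(-\xi)=\overline{g(\xi)}$.

Condition (A1) follows from dominated convergence and $w>0$.

If $f(t)=\int e^{it\xi}\hat f(\xi)\,d\xi$ is real and $\int|\hat f|^2/w<\infty$, then $f=\langle Z,X\rangle$ on $\mathcal I$, where $Z$ is the projection of $\overline{\hat f}/w$ on $\mathcal H$. This covers all smooth compactly supported $f$, and gives (A3).

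By the lower bound on $w$, convergence in $L^2(w)$ implies convergence as tempered distributions. Hence the Fourier transform of each element of $\mathcal H([t-\delta,t+\delta])$ is supported in $[t-\delta,t+\delta]$. An element of the intersection in (A2) is thus $e^{it\xi}$ times a polynomial. The degree is at most $k$, because $\int\xi^{2k+2}w=\infty$. This proves (A2). ∎

Under (M), let $\|\cdot\|_\gamma$ be the norm of the Sobolev space $H^\gamma(\mathbb R)$, where $\gamma=\nu+1/2$. The same representation gives three standard facts, used in section A.5.

* Each function $\langle Z,X\rangle$ extends to some $h\in H^\gamma$ with $\|h\|_\gamma\le C\|Z\|$.
* Each $h\in H^\gamma$ equals $\langle Z,X\rangle$ on $\mathcal I$ for some $Z\in\mathcal H$ with $\|Z\|\le C\|h\|_\gamma$.
* $\|X^{(k)}(u)-X^{(k)}(v)\|\le C|u-v|^\alpha$.

### A.2 Proof of Theorem 1

We use the following theorem of Grone et al. (1984). A partial symmetric matrix with specified diagonal has a positive semidefinite completion if its graph of specified entries is chordal and all its fully specified principal submatrices are positive semidefinite. The extension from a band in the next proof is known; see also Waghmare and Panaretos (2023).

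**Lemma 1.** *Let $F$ be a continuous covariance such that $K-F$ is positive semidefinite on every interval of length at most $\delta$. Then some $L\in\mathcal C_\delta$ satisfies $\|L-F\|_\infty\le\sup_t(K-F)(t,t)$.*

*Proof.* On a finite subset of $\mathcal I$, join the points at distance at most $\delta$. This is an interval graph, hence chordal, and each clique has diameter at most $\delta$. So the values of $K-F$ on $\mathcal S_\delta$ have a positive semidefinite completion on each finite set.

Such completions are bounded by $\sup_t(K-F)(t,t)$. By Tychonoff's theorem, there is a positive semidefinite kernel $M$ on $\mathcal I$ that has the same bound and equals $K-F$ on $\mathcal S_\delta$. It is continuous, because it is continuous near the diagonal. Take $L=F+M$. ∎

*The inclusion $\mathcal C_0\subset\mathcal A_k$.* If $Y$ has covariance in $\mathcal C_\delta$, then on each interval of length $\delta$ it is an isometric image of $X$. It therefore satisfies (A1) with the same $G$, and $\mathcal C_\delta\subset\mathcal A_k$. It remains to show that $\mathcal A_k$ is closed, which is clear for $k=0$.

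Let $k\ge1$ and $L_n\in\mathcal A_k$. The derivatives $\partial_s^i\partial_t^jL_n$ with $i,j<k$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly to the corresponding derivatives of a covariance $L$. A process $Y$ with covariance $L$ has $k-1$ derivatives, satisfies the equalities in (3.1), and obeys

$$\|Y^{(k-1)}(t)-Y^{(k-1)}(s)\|\le\int_s^t\|X^{(k)}(u)\|\,du .$$

A Lipschitz curve in a Hilbert space is differentiable almost everywhere, so $L\in\mathcal A_k$. Thus $\mathcal A_k$ is compact for $k\ge1$.

*The inclusion $\mathcal A_k\subset\mathcal C_0$.* Let $Y$ have covariance $L\in\mathcal A_k$, and let $\epsilon>0$.

*Step 1: the jet of $Y$ is dominated.* Let $D=G-\operatorname{Cov}(JY)$. For $i,j<k$,

$$D_{ij}'=D_{i+1,j}+D_{i,j+1}\quad\text{a.e.}$$

Since $D_{ii}=0$ for $i<k$, we get $D_{i,i+1}=0$. By induction on $j-i$, all off-diagonal entries vanish. The only remaining entry is $D_{kk}\ge0$. Therefore

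$$\operatorname{Cov}\{JY(t)\}\preceq G(t)\quad\text{a.e.} \tag{A.1}$$

*Step 2: finite rank approximation.* For small $\tau>0$, put $Y_\tau(t)=\int_0^1Y\{(1-\tau)t+\tau x\}\,dx$. This process is $k$ times continuously differentiable and converges uniformly to $Y$ as $\tau\to0$. Since $G$ is continuous and positive definite, (A.1) and Jensen's inequality give $\operatorname{Cov}(JY_\tau)\preceq\{1+o(1)\}G$, uniformly in $t$.

Multiply $Y_\tau$ by a constant slightly below one, and take $\tau$ small. Then project on a finite-dimensional subspace that approximates its compact range. Projection does not increase the covariance matrix of the jet. Finally, use (A3) to approximate the coordinate functions in $C^k(\mathcal I)$.

We obtain functions $f_i=\langle Z_i,X\rangle$, $i=1,\dots,p$, and a number $\theta<1$, such that $F(s,t)=\sum_if_i(s)f_i(t)$ satisfies

$$\|F-L\|_\infty\le\epsilon,\qquad\sum_iJf_i(t)Jf_i(t)^\top\preceq\theta G(t)\quad\text{for all }t. \tag{A.2}$$

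*Step 3: from jets to intervals.* Fix $t$, and let $P_\delta$ be the projection on $\mathcal H([t-\delta,t+\delta])$. By (A2), $P_\delta$ converges strongly, as $\delta\to0$, to the projection on the span of $JX(t)$. Hence

$$\langle P_\delta Z_i,P_\delta Z_j\rangle\to Jf_i(t)^\top G(t)^{-1}Jf_j(t).$$

By (A.2), the limiting $p\times p$ matrix has norm at most $\theta$. For some $\delta_t>0$, the Gram matrix of the $P_{\delta_t}Z_i$ therefore has norm at most one, and so

$$\sum_i\langle V,Z_i\rangle^2\le\|V\|^2\qquad\text{for all }V\in\mathcal H([t-\delta_t,t+\delta_t]).$$

This says that $K-F$ is positive semidefinite on that interval. By the Lebesgue number lemma, there is $\delta>0$ such that the same holds on every interval of length at most $\delta$.

Since $K$ and $L$ have the same diagonal, Lemma 1 gives an element of $\mathcal C_\delta$ within $2\epsilon$ of $L$. ∎

### A.3 Proof of Theorem 2

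Write $A=A_{k+1}$ and $G=BB^\top$, where $B$ is lower triangular with diagonal $d_0,\dots,d_k$. Call a bounded measurable $z=(z_0,\dots,z_k)^\top$, with real or Hilbert space valued components, a *frame path* if $z_0,\dots,z_{k-1}$ are Lipschitz and

$$z_j'=(Az)_j\quad\text{a.e.},\qquad j<k .$$

No equation is imposed on $z_k$.

**Lemma 2.** *The vector $e=B^{-1}JX$ is a frame path with orthonormal components. More generally, $z$ is a frame path if and only if $Bz=Jg$ for some $g$ with Lipschitz $(k-1)$th derivative, and then $g=\sigma z_0$.*

*Proof.* The $e_j$ result from Gram–Schmidt orthonormalisation of $JX$. So $e_j$ and the row $B_{j\cdot}$ are $k-j$ times continuously differentiable.

For $j<k$, the vector $e_j'$ lies in the span of $e_0,\dots,e_{j+1}$. Its coefficient on $e_{j+1}$ is $d_{j+1}/d_j$, and its coefficient on $e_i$, for $i\le j$, is $-\langle e_j,e_i'\rangle$. This gives $e_j'=(Ae)_j$.

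Differentiating $X^{(j)}=B_{j\cdot}e$ now shows that $B_{j+1,\cdot}=B_{j\cdot}'+B_{j\cdot}A$ for $j<k$. Hence, whenever $z_0,\dots,z_{k-1}$ are Lipschitz,

$$(B_{j\cdot}z)'-B_{j+1,\cdot}z=\sum_{i\le j}B_{ji}\{z_i'-(Az)_i\},\qquad j<k .$$

As $B$ is triangular and invertible, the left sides all vanish exactly when $z$ is a frame path. ∎

*Part a).* Given $c$, let $U^c$ be the solution matrix that defines $\rho^c$. Apply $U^c(u,0)$ to a standard normal vector, and multiply the last coordinate by $c(u)$. The result is a frame path $z$ with covariance matrix $\operatorname{diag}(1,\dots,1,c^2)$.

By Lemma 2, the jet of $Y=\sigma z_0$ has covariance $G-(1-c^2)d_k^2\iota_k\iota_k^\top$. So $Y$ has covariance in $\mathcal A_k$, and its correlation function is $\rho^c$.

Conversely, let $Y$ have covariance $L\in\mathcal A_k$, and put $\tilde e=B^{-1}JY$. By (A.1) and Lemma 2, the functions $z_j(u)=\langle\tilde e_0(s),\tilde e_j(u)\rangle$ form a real frame path with

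$$|z|\le1\ \text{a.e.},\qquad z_0(s)=1,\qquad z_0(t)=\rho_L(s,t).$$

Let $\zeta=(1-\sum_{j<k}z_j^2)^{1/2}$. Then $|z_k|\le\zeta$ and $(\zeta^2)'=-2\kappa_kz_{k-1}z_k$ almost everywhere. It follows that $(\zeta^2+\epsilon)^{1/2}$ has derivative bounded by $\kappa_k$ for each $\epsilon>0$, so $\zeta$ is Lipschitz.

Put $c=z_k/\zeta$ where $\zeta>0$, and $c=0$ elsewhere. Since $\zeta'=0$ almost everywhere on $\{\zeta=0\}$, we have

$$z_k=c\zeta,\qquad\zeta'=-c\kappa_kz_{k-1}\qquad\text{a.e.}$$

Thus $(z_0,\dots,z_{k-1},\zeta)^\top=U^c(\cdot,s)\iota_0$, and $\rho_L(s,t)=\rho^c(s,t)$.

This proves that the two sets are equal. They form a compact interval because $\mathcal A_k$ is convex and compact. The last assertion follows from Theorem 1, since the sets $\mathcal C_\delta$ are convex and increase as $\delta$ decreases.

*Part b).* Let $v=U^c(\cdot,s)\iota_0$, $N_j=(\sum_{i\ge j}v_i^2)^{1/2}$ and $\bar\kappa_j=\sup_{[s,t]}\kappa_j$. Antisymmetry gives $|(N_j^2)'|\le2\kappa_j|v_{j-1}v_j|$, and hence $|N_j'|\le\kappa_jN_{j-1}$. Since $N_0=1$ and $N_j(s)=0$ for $j\ge1$,

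$$|v_k(u)|\le\bar\kappa_1\cdots\bar\kappa_k\,(u-s)^k/k! .$$

The same argument, run backwards from $t$, gives

$$|U_k(t,u)_{0,k-1}|\le\bar\kappa_1\cdots\bar\kappa_{k-1}\,(t-u)^{k-1}/(k-1)! .$$

By variation of constants,

$$\rho^c(s,t)-\rho_k(s,t)=\int_s^tU_k(t,u)_{0,k-1}\,c(u)\kappa_k(u)v_k(u)\,du .$$

Inserting the two bounds and integrating proves (3.2). ∎

### A.4 Proof of Theorem 3

*Parts a) and b).* The case $r=1$ is trivial, so let $m=r-1\ge1$. Define the unit vectors

$$a(u)=U_r(u,s)\iota_0,\qquad b(u)=U_r(u,t)\iota_0 .$$

Inner products of solutions of $v'=A_rv$ are constant. So every solution satisfies $v_0(s)=v(u)^\top a(u)$ and $v_0(t)=v(u)^\top b(u)$.

*Step 1: a monotone ratio.* We have $b_m(u)\ne0$ for $s\le u<t$. Otherwise the solution with $v(u)=\iota_m$ would have a zero of multiplicity $m$ at $u$ and a further zero at $t$, contradicting $r$-convexity. Hence $\lambda=a_m/b_m$ is well defined on $[s,t)$, with $\lambda(s)=0$ and

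$$\lambda'=\kappa_m(a_mb_{m-1}-a_{m-1}b_m)/b_m^2 .$$

Suppose that $\lambda'(u)=0$ for some $u\in(s,t)$. Then some nonzero combination of $\iota_{m-1}$ and $\iota_m$ is orthogonal to both $a(u)$ and $b(u)$. The solution taking this value at $u$ has zeros at $s$ and $t$, and at least $m-1$ zeros at $u$. This again contradicts $r$-convexity, so $\lambda'$ does not vanish on $(s,t)$.

As $A_r$ is tridiagonal and continuous, the Picard series gives

$$b_j(u)\sim\kappa_1(t)\cdots\kappa_j(t)\,(t-u)^j/j!\qquad\text{as }u\uparrow t. \tag{A.3}$$

In the same way, $a_m$ has sign $(-1)^m$ just to the right of $s$. Thus $b_m>0$, and $\lambda'$ has sign $(-1)^m$ on $(s,t)$.

*Step 2: an exact identity.* Let $L\in\mathcal A_k$, with frame $\tilde e$ as in section A.3. Put $z_j(u)=\langle\tilde e_0(t),\tilde e_j(u)\rangle$ and $z=(z_0,\dots,z_m)^\top$. After a change of $z_m$ on a null set, $|z|\le1$ everywhere. Also $z_j'=(A_rz)_j$ for $j<m$. Define

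$$\Phi=(a-\lambda b)^\top z+\lambda=a^\top z+\lambda\,(1-b^\top z).$$

The coefficient of $z_m$ is zero, so $\Phi$ is locally Lipschitz on $[s,t)$, and no derivative of $z_m$ is needed to differentiate it. The terms containing $A_r$ cancel by antisymmetry, which leaves

$$\Phi'=\lambda'(1-b^\top z).$$

At the left endpoint, $\Phi(s)=z_0(s)=\rho_L(s,t)$.

As $u\uparrow t$ we have $z_0\to1$. Since $|z|\le1$, this forces $z\to\iota_0$, and so $a^\top z\to\rho_r(s,t)$. The difference $D=b-z$ tends to zero and satisfies $D_j'=(A_rD)_j$ for $j<m$. Repeated integration gives $D_j=o\{(t-u)^i\}$ whenever $j\le m-i$. By (A.3),

$$1-b^\top z=b^\top D=o\{(t-u)^m\},\qquad\lambda=O\{(t-u)^{-m}\}.$$

Hence $\Phi(u)\to\rho_r(s,t)$. Integrating $\Phi'$, we obtain

$$(-1)^r\{\rho_L(s,t)-\rho_r(s,t)\}=\int_s^t|\lambda'(u)|\,\{1-b(u)^\top z(u)\}\,du . \tag{A.4}$$

The integrand is nonnegative, because $|b|=1$ and $|z|\le1$. This proves a). Part b) follows, as $\rho_k(s,t)$ and $\rho_{k+1}(s,t)$ belong to $\mathcal R_k(s,t)$.

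*Part c).* Since $\|A_j\|_{\rm op}\le\|A_r\|_{\rm op}$ for $j\le r$, it suffices to treat $j=r\ge2$.

We use Pólya's criterion (Pólya, 1922; Karlin and Studden, 1966, Chapter XI). If $g_0,\dots,g_m\in C^m[s,t]$, and the Wronskian of $g_0,\dots,g_j$ has no zero for each $j\le m$, then every nontrivial combination has at most $m$ zeros, counted with multiplicity. The arc length argument below is in the spirit of Nehari (1969).

Choose $u_0$ to split $\int_s^t\|A_r\|_{\rm op}$ into equal parts. For a unit vector $x$ and $u\in[s,t]$, the spherical path from $x$ to $U_r(u,u_0)x$ has length less than $\pi/2$. Thus $x^\top U_r(u,u_0)x>0$, and all leading principal minors of $U_r(u,u_0)$ are nonzero.

Put $g_i=\sigma U_r(\cdot,u_0)_{0i}$. By Lemma 2 with $m$ in place of $k$, the Wronskian of $g_0,\dots,g_j$ is $d_0\cdots d_j$ times one of these minors. The same lemma shows that our notion of multiplicity is the usual one for $\sigma z_0$. Pólya's criterion now gives $r$-convexity. ∎

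### A.5 Proof of Theorem 4

Fix a smooth function $\chi$ supported in $(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$.

**Lemma 3.** *If $h\in H^\gamma$, $0<\delta\le1$ and $|v-t_0|\le2\delta$, then*

$$\big\|\chi\{(\cdot-v)/\delta\}\,h\big\|_\gamma\le CQ,\qquad\text{where } Q=\|h\|_\gamma+\sum_{j\le k}\delta^{j-\nu}|h^{(j)}(t_0)| .$$

*Proof.* Put $g(x)=\delta^{-\nu}h(t_0+\delta x)$. This rescaling preserves $\int|\xi|^{2\gamma}|\hat h(\xi)|^2d\xi$, and $|g^{(j)}(0)|\le Q$ for $j\le k$. Write $g=g_1+g_2$, where $g_1$ contains the frequencies $|\xi|\le1$.

We have $\|g_2\|_\gamma\le CQ$. By Sobolev embedding, the derivatives at $0$ of $g_2$, and hence of $g_1$, are bounded by $CQ$ up to order $k$. For $j=k+1$ and $j=k+2$ we have $j>\nu$, and the Cauchy–Schwarz inequality gives $\|g_1^{(j)}\|_\infty\le CQ$. By Taylor's formula, the $C^{k+2}[-3,3]$ norm of $g_1$ is at most $CQ$.

As $k+2>\gamma$, the product of $g$ with the rescaled cutoff has $H^\gamma$ norm at most $CQ$. Scaling back preserves the homogeneous seminorm and does not increase the $L^2$ norm. ∎

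*Part a).* Increasing $\delta$ by a factor of at most two, we may assume that $1/\delta$ is an integer. Let $m=r-1$ and $\Delta=\Delta_r(\delta)$. Put $\omega=\delta^\alpha$ if $m=k$, and $\omega=\delta$ if $m=k-1$. In both cases,

$$\delta\le\omega\le\omega^2\delta^{m-\nu}=\Delta^{1/2}.$$

For a unit vector $x\in\mathbb R^r$, let $z(u)=U_r(u,0)x$ and $y(u)=\sum_{j\le m}z_j(u)e_j(u)$. Then $\|y(u)\|=1$.

*Step 1: a local estimate.* We claim that, for $|u-v|\le2\delta$,

$$\|y(v)-y(u)\|\le C\omega,\qquad|\langle y(v)-y(u),e_j(u)\rangle|\le C\omega^2\delta^{m-j}\quad(0\le j\le k). \tag{A.5}$$

The vectors $e_0,\dots,e_{k-1}$ are Lipschitz and $e_k$ is $\alpha$-Hölder. So $\|e_j(u)-e_j(v)\|\le C\omega$ for $j\le m$. This gives the first bound, and also the second when $j=k>m$.

Fix $v$, and denote the inner products in (A.5) by $D_j(u)$, for $j\le m$. As $e_m$ is a unit vector, $\langle e_m(v),e_m(u)\rangle=1+O(\omega^2)$. For $i<m$, integrating the equation for $e_i$ gives

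$$\langle e_i(v),e_m(u)\rangle=\int_u^vA_{im}+O(\delta\omega).$$

Therefore, by antisymmetry and the equation for $z_m$,

$$\langle y(v),e_m(u)\rangle=z_m(v)+\sum_{i<m}z_i(v)\int_u^vA_{im}+O(\omega^2)=z_m(u)+O(\omega^2).$$

That is, $D_m=O(\omega^2)$. For $j<m$ we have $D_j(v)=0$ and $D_j'=(A_rD)_j$. One integration gives $D_j=O(\delta\omega)=O(\omega^2)$. Repeated integration then gives $D_j=O(\omega^2\delta^i)$ for $j\le m-i$, which proves (A.5).

*Step 2: patching.* Put $\chi_l(u)=\chi(u/\delta-l)$ and

$$f_x(u)=\sum_{l=0}^{1/\delta}\chi_l(u)\,\langle y(l\delta),X(u)\rangle .$$

This formula is linear in $x$. By (A.5) with $j=0$, we have $f_x=\sigma z_0+O(\Delta)$ uniformly. Hence

$$F(s,t):=\sum_{j\le m}f_{\iota_j}(s)f_{\iota_j}(t)=\sigma(s)\sigma(t)\rho_r(s,t)+O(\Delta). \tag{A.6}$$

Let $W\subset\mathcal I$ be an interval of length at most $\delta$, and fix $t_0\in W$. On $W$,

$$f_x=\langle y(t_0),X\rangle+h,\qquad h=\sum_l\chi_lh_l,\qquad h_l=\langle y(l\delta)-y(t_0),X\rangle ,$$

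where the sum runs over the at most four indices with $|l\delta-t_0|<2\delta$.

By (A.5) and $JX=Be$, each $h_l$ has an extension with $\|h_l\|_\gamma\le C\omega$, and $|h_l^{(j)}(t_0)|\le C\omega^2\delta^{m-j}$ for $j\le k$. Lemma 3 gives $\|h\|_\gamma\le C\Delta^{1/2}$. So $h=\langle Z,X\rangle$ on $\mathcal I$, with $\|Z\|^2\le C\Delta$.

By Leibniz's rule, $|h^{(j)}(t_0)|\le C\omega^2$ for $j\le m$. Since $y(t_0)$ is a bounded combination of $X(t_0),\dots,X^{(m)}(t_0)$, it follows that $|\langle y(t_0),Z\rangle|\le C\omega^2$. Thus

$$f_x=\langle y(t_0)+Z,X\rangle\ \text{ on }W,\qquad\|y(t_0)+Z\|^2\le1+C\Delta .$$

For points $t_i\in W$ and real numbers $q_i$, the Cauchy–Schwarz inequality now gives

$$\Big\{\sum_iq_if_x(t_i)\Big\}^2\le(1+C\Delta)\sum_{i,j}q_iq_jK(t_i,t_j).$$

The maximum of the left side over unit vectors $x$ is $\sum_{i,j}q_iq_jF(t_i,t_j)$. So $K-F/(1+C\Delta)$ is positive semidefinite on every such $W$. Lemma 1 and (A.6) complete the proof of a).

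*Part b).* Let $L\in\mathcal C_\delta$. Its frame $\tilde e$ is orthonormal, and on each interval of length $\delta$ it is an isometric image of $e$. With $b$ and $\lambda$ as in section A.4, put $y(u)=\sum_{j\le m}b_j(u)\tilde e_j(u)$. Identity (A.4) becomes

$$|\rho_L(s,t)-\rho_r(s,t)|=\frac12\int_s^t|\lambda'(u)|\,\|y(u)-\tilde e_0(t)\|^2\,du .$$

On the middle third of $[s,t]$, both $|\lambda'|$ and $b_m$ are bounded away from zero. Let $W$ be the first half of that third. For small $\tau>0$, the triangle inequality gives

$$|\rho_L(s,t)-\rho_r(s,t)|\ge c_0\int_W\|y(u+\tau)-y(u)\|^2\,du . \tag{A.7}$$

Suppose that $m=k$, and take $\tau=\delta$. The integrand depends only on the band, so we may compute it with $e$ in place of $\tilde e$. Let $\psi$ be smooth, supported in $(-1/2,1/2)$ and equal to $x^k/k!$ near $0$.

The function $h(v)=\delta^k\psi\{(v-u-\delta)/\delta\}$ satisfies $\|h\|_\gamma\le C\delta^{-\alpha}$. So $h=\langle Z,X\rangle$ with $\|Z\|\le C\delta^{-\alpha}$. Since $Jh(u)=0$ and $Jh(u+\delta)=\iota_k$,

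$$\langle Z,y(u+\delta)-y(u)\rangle=b_k(u+\delta)/d_k(u+\delta)\ge c_0 .$$

Hence $\|y(u+\delta)-y(u)\|\ge c_0\delta^\alpha$, and (A.7) gives the result.

Suppose instead that $m=k-1$. The frame equations give $y'=\kappa_kb_m\tilde e_k$. Adding increments over intervals of length $\delta$, we get

$$\|\tilde e_k(v)-\tilde e_k(u)\|\le C\delta^\alpha(1+|v-u|/\delta).$$

Take $\tau$ to be a sufficiently small constant times $\delta^{1-\alpha}$. For small $\delta$, the right side is at most $1/2$ when $|v-u|\le\tau$. Then $\langle y(u+\tau)-y(u),\tilde e_k(u)\rangle\ge c_0\tau$, and (A.7) gives a lower bound of order $\delta^{2-2\alpha}$. ∎

### A.6 Proof of Theorem 5 and verification of (4.1)

*Part a).* The $\kappa_j$ are Lipschitz functions of the matrix $G(t)$ on a neighbourhood of the range of $G$. Outside that neighbourhood, $|\hat\kappa_j-\kappa_j|\le C/\epsilon_n$. Thus

$$|\hat\kappa_j-\kappa_j|\le C\|\hat G-G\|_{\rm op}+C\epsilon_n^{-1}\|\hat G-G\|_{\rm op}^2$$

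as soon as $1/\epsilon_n\ge\sup\kappa_j$ for all $j$. For larger $\epsilon_n$ the asserted bound is trivial. By (4.1), $E\int|\hat\kappa_j-\kappa_j|\le C\epsilon_n$.

Both solution matrices are orthogonal, so variation of constants gives

$$\sup_{s,t,c}|\hat\rho^c(s,t)-\rho^c(s,t)|\le\sum_{j=1}^k\int_{\mathcal I}|\hat\kappa_j-\kappa_j| .$$

This proves the first claim. The others follow from Theorem 2a and Markov's inequality.

*Parts b) and c).* Let $[x_1,x_2]$ lie in the interior of $\mathcal R_k(s,t)$; if the interior is empty, the lower bounds are trivial. By Theorem 2a, for large $n$ each $x\in[x_1,x_2]$ equals $\rho_L(s,t)$ for some $L\in\mathcal C_{\delta_n}$. The Gaussian process with covariance $L$ belongs to $\mathcal G$ and generates data with the same law as $X$ does.

Under $X$, the confidence interval therefore covers each such $x$ with probability at least $1-\beta-o(1)$, uniformly in $x$. By Fubini's theorem, its expected length is at least $\{1-\beta-o(1)\}(x_2-x_1)$.

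Similarly, $E|T-x_1|+E|T-x_2|\ge x_2-x_1$ shows that the minimax risk is at least $(x_2-x_1)/2$. Letting $[x_1,x_2]$ increase to $\mathcal R_k(s,t)$ gives both lower bounds.

In case (i), (4.1) holds uniformly over $\mathcal G$, because $G$ determines the fourth moments of a Gaussian jet. By a), the midpoint has risk at most $|\mathcal R_k(s,t)|/2+C\epsilon_n$ throughout $\mathcal G$. ∎

*Verification of (4.1).* In case (i), the sample paths have $k$ weak derivatives, which agree with the mean square derivatives for almost every $t$. Let $\hat G(t)$ be the average of $JX_i(t)JX_i(t)^\top$ over the $N_t$ curves observed at $t$, and zero if $N_t=0$. Its mean squared error is at most $CE\{(N_t+1)^{-1}\}\le C/(n\delta)$.

In case (ii), let $p$ be the joint density of the times $(T_{l1},T_{l2})$, and let $Y_{l1},Y_{l2}$ be the measurements on curve $l$. Given $t$, choose an interval $W\subset\mathcal I$ of length $\delta/2$ containing $t$. Let $w_j$ vanish outside $W$ and be the polynomial of degree at most $k$ on $W$ such that $\int w_jq=q^{(j)}(t)$ for all polynomials $q$ of degree at most $k$. By scaling, $|w_j|\le C\delta^{-j-1}$.

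Let $\hat G(t)$ be the symmetrisation of the matrix with entries

$$\frac1n\sum_{l=1}^nY_{l1}Y_{l2}\,\frac{w_i(T_{l1})\,w_j(T_{l2})}{p(T_{l1},T_{l2})} .$$

This entry has mean $\langle\int w_iX,\int w_jX\rangle$, which is $G_{ij}(t)+O(\delta^\alpha)$ by Taylor's formula. Its variance is at most $Cn^{-1}\delta\int w_i^2\int w_j^2\le C/(n\delta^{4k+1})$. ∎

## References

Andrews, M. (2007). Bounds to unitary evolution. *Phys. Rev. A* **75**, 062112.

Delaigle, A. and Hall, P. (2016). Approximating fragmented functional data by segments of Markov chains. *Biometrika* **103**, 779–799.

Delaigle, A., Hall, P., Huang, W. and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. *J. Amer. Statist. Assoc.* **116**, 1383–1401.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika* **106**, 145–160.

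Ghomi, M. and Stavroulakis, J. I. (2026). A quantitative Schur comparison theorem for curves in CAT(k) spaces. arXiv:2607.15106.

Grone, R., Johnson, C. R., Sá, E. M. and Wolkowicz, H. (1984). Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* **58**, 109–124.

G'Sell, M. G., Shen-Orr, S. S. and Tibshirani, R. (2013). Sensitivity analysis for inference with partially identifiable covariance matrices. arXiv:1308.2329.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

Levinson, N. and McKean, H. P. (1964). Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Math.* **112**, 99–143.

Lin, Z., Wang, J.-L. and Zhong, Q. (2021). Basis expansions for functional snippets. *Biometrika* **108**, 709–726.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* **60**, 383–396.

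Nehari, Z. (1969). Oscillation theorems for systems of linear differential equations. *Trans. Amer. Math. Soc.* **139**, 339–347.

Ni, L. (2023). A Schur's theorem via a monotonicity and the expansion module. arXiv:2301.03732.

Platz, O. and Gordon, R. G. (1973). Rigorous bounds for time-dependent correlation functions. *Phys. Rev. Lett.* **30**, 264–267.

Pólya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* **24**, 312–324.

Schur, A. (1921). Über die Schwarzsche Extremaleigenschaft des Kreises unter den Kurven konstanter Krümmung. *Math. Ann.* **83**, 143–148.

Waghmare, K. G. and Panaretos, V. M. (2022). The completion of covariance kernels. *Ann. Statist.* **50**, 3281–3306.

Waghmare, K. G. and Panaretos, V. M. (2023). The positive-definite completion problem. arXiv:2309.10143.
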